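# Lower bounds on the regret of sample robust optimization with unrestricted decision rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Shtern, and Sturt address multi-stage stochastic linear optimization by averaging worst-case costs over balls around $N$ sample paths. We ask how quickly the resulting decision rules can approach optimality. We construct a problem with one binary decision, taken after observing a signal of dimension $n\ge2$, under a fixed smooth distribution. For each $\ell_p$-norm, with high probability, every optimal unrestricted rule has regret at least $cN^{-\min\{4/(n+5),\,2/n\}}$. The bound holds simultaneously for all radii between $N^{-1/n}$ and a small constant, so it covers any tuning within that range, including cross-validation and hindsight. On the same problem, estimating and then optimizing attains expected regret $O(N^{-1+\alpha})$ for every $\alpha>0$. For $n=2$ we find the best regret exponent exactly for two norms: it is $4/7$ for Euclidean balls and $1/2$ for boxes.

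*Key words:* Stochastic programming. Sample robust optimization. Convergence rates. Lower bounds.

## 1. Introduction

In multi-stage stochastic optimization, each decision is a function of what has been observed so far. When the distribution is known only through sample paths, minimizing the average historical cost fails. A decision rule can recognize each path from its first observation and then act as if it knew the rest.

Bertsimas, Shtern, and Sturt (2023), henceforth BSS, prevent this by charging each path the worst cost over a small ball around it. Their method, *sample robust optimization*, needs neither a model of the distribution nor a restriction on the decision rules. They bound its optimal cost asymptotically and give conditions under which that cost converges to the true optimum.

Their theory gives no rate for the *regret*, the amount by which the true cost of the computed rule exceeds the optimum. Their experiments suggest that tuning matters. They use boxes, select the radius by cross-validation, and also report the radius that is best in hindsight. One might hope that a well-tuned version is as accurate as any method that first estimates the distribution.

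Our main result (Theorem 1) rules this out. We give one problem and one smooth distribution on which the method is polynomially slower than local polynomial regression, for every $\ell_p$-norm and every radius between $N^{-1/n}$ and a small constant. When the signal is two-dimensional, Theorems 1–3 give the following picture for this example.

| Method | Regret at the best tuning, up to logarithms |
|---|---|
| Sample robust, boxes | exactly $N^{-1/2}$ |
| Sample robust, Euclidean balls | exactly $N^{-4/7}$ |
| Sample robust, any $\ell_p$-norm | at least $N^{-4/7}$ |
| Local polynomial regression, then optimization | $O(N^{-1+\alpha})$ for every $\alpha>0$ |

Since other methods do better on this distribution, the lower bounds must use the structure of the robust problem. Our tool is a comparison between the data and a mirror image of the data with most costs reversed. An exchange argument shows that the robust solutions for the two samples cannot both be accurate.

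Section 2 describes the problem, and Section 3 rewrites its robust counterpart in terms of sets. Section 4 states the results, and Section 5 lists what remains open. The proofs are in the appendices.

### 1.1. Related literature

Sample robust optimization has been developed for two-stage problems (Bertsimas, Shtern, and Sturt 2022; Dai and Ho 2026) and for problems with side information (Bertsimas, McCord, and Sturt 2023). These works concern asymptotic optimality.

With one binary decision, the method is a weighted form of adversarial training over all measurable classifiers. The link between such problems and bipartite vertex cover appears in Gottlieb et al. (2014) and Yang et al. (2020), and the transport dual appears in Bhagoji et al. (2019). Bungert et al. (2023) identify the objective as a submodular perimeter regularization. Our exchange inequalities build on these structures.

The closest result we know is by Morris, Murray, and Stinson (2026). Under regularity assumptions, they place the empirical adversarial classifier within Hausdorff distance $O(\epsilon)$ of the Bayes classifier, roughly when the data resolve the scale $\epsilon^2$. In the plane this corresponds to regret about $N^{-1/2}$. Theorem 3 reaches $N^{-4/7}$ up to a logarithm, and Theorem 1 shows that this exponent cannot be improved.

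Mammen and Tsybakov (1999) show that $N^{-4/(n+5)}$ is the minimax rate for twice differentiable decision boundaries under a linear margin condition. Their lower bound applies to all methods and uses distributions that change with $N$. Theorem 1 says that sample robust optimization cannot beat this rate even on a fixed, infinitely smooth problem where faster rates are available (Audibert and Tsybakov 2007). Recent lower bounds concern other questions, including minimax adversarial risk (Zhang, Peng, and Yang 2026) and total variation denoising of piecewise constant images (Zhang 2026). We know of no earlier regret lower bound for sample robust optimization that holds at a fixed smooth distribution uniformly over the radius.

Several proof ideas are borrowed. Touching a solution with a reflected copy is classical for minimal surfaces. Hiding a local perturbation below the noise level follows Le Cam, and the resulting scaling recalls random-field models (Aizenman and Wehr 1990). Controlling an estimator through localized suprema follows Chatterjee (2014). The matching estimates go back to Leighton and Shor (1989).

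### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed Euclidean ball, $\#$ for cardinality, and $\triangle$ for symmetric difference. All decision rules and sets are Borel. The positive constants $c$ and $C$ depend only on the dimension, the norm, and the distribution, and may change between lines. Constants with subscripts are fixed. Throughout, $N$ is sufficiently large.

## 2. Problem Setting

A decision maker observes a signal $\xi_1\in\mathbb R^n$ and accepts or rejects an order. The net cost $\xi_2\in\{-1,1\}$ of accepting is revealed afterwards. The problem is

$$\underset{x:\mathbb R^n\to\mathbb Z}{\text{minimize}}\quad \mathbb E[\xi_2\,x(\xi_1)]\qquad\text{subject to}\quad 0\le x(\xi_1)\le1\ \text{ a.s.}\tag{1}$$

This is Problem (1) of BSS with $T=2$. The known superset of the support is $\Xi=\mathbb R^n\times[-1,1]$.

We identify a rule with its acceptance set $A=\{x=1\}$. Let $\eta(u)=\mathbb E[\xi_2\mid\xi_1=u]$. The set $A^*=\{\eta\le0\}$ attains the optimal cost $J^*$, and the regret of $A$ is

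$$R(A)=\mathbb E[\xi_2\mathbb 1_A(\xi_1)]-J^*=\mathbb E\big[|\eta(\xi_1)|\,\mathbb 1_{A\triangle A^*}(\xi_1)\big].$$

The data are independent copies $(X_1,Y_1),\dots,(X_N,Y_N)$ of $(\xi_1,\xi_2)$. We call an index $j$ *positive* or *negative* according to the sign of $Y_j$.

## 3. The Robust Approach as a Problem about Sets

Fix $p\in[1,\infty]$ and a radius $\epsilon\in(0,1)$. Sample robust optimization solves

$$\underset{x:\mathbb R^n\to\{0,1\}}{\text{minimize}}\quad\frac1N\sum_{j=1}^N\ \sup_{\zeta\in\Xi:\ \|\zeta-(X_j,Y_j)\|_p\le\epsilon}\zeta_2\,x(\zeta_1).\tag{2}$$

Let $K=\{u\in\mathbb R^n:\|u\|_p\le\epsilon\}$, $K_j=X_j+K$, and $\theta=1-\epsilon$. For a set $A$, define

$$\mathrm{hit}_j=\mathbb 1\{K_j\cap A\ne\emptyset\},\qquad \mathrm{in}_j=\mathbb 1\{K_j\subseteq A\}.$$

The supremum in (2) is $\mathrm{hit}_j$ for a positive index and $-\theta\,\mathrm{in}_j$ for a negative one. Hence $N$ times the objective equals

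$$H(A)=\sum_{j\text{ positive}}\mathrm{hit}_j-\theta\sum_{i\text{ negative}}\mathrm{in}_i .$$

A negative $i$ and a positive $j$ *conflict* if $K_i\cap K_j\ne\emptyset$. Minimizing $H$ amounts to choosing a conflict-free family of indices of largest weight, where positive indices weigh $1$ and negative indices weigh $\theta$.

Problem (2) has many optimal solutions, and our bounds hold for all of them. To handle ties, call a set *tidy* if it has the form

$$\big(A^*\cup(P+K)\big)\setminus(Q+K),\qquad P,Q\text{ finite},\quad (P+K)\cap(Q+K)=\emptyset .$$

Given any $A$, let $P$ consist of the negative $X_i$ with $\mathrm{in}_i=1$, and let $Q$ consist of the positive $X_j$ with $\mathrm{hit}_j=0$. The resulting *tidy version* $\tilde A$ satisfies

$$H(\tilde A)\le H(A),\qquad \tilde A\triangle A^*\subseteq A\triangle A^*.\tag{3}$$

## 4. Limits on the Rate of Convergence

### 4.1. Assumptions

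Fix an odd, nondecreasing, 1-Lipschitz, infinitely differentiable function $\psi$ with $\psi(t)=t/2$ on $[0,1]$ and $\psi(t)=1$ for $t\ge2$. The lower bounds use the following distribution.

**Assumption 1.** *The signal $\xi_1$ is uniform on $\Omega=B(0,4)\subset\mathbb R^n$ with $n\ge2$, and $\eta(u)=\psi(|u|^2-1)$.*

The optimal rule accepts on the unit ball. The data and decisions are bounded, and the boundary of $A^*$ has probability zero. The two asymptotic bounds in Theorem 1 of BSS therefore both equal $J^*$.

The problem is also statistically easy. Suppose that $\eta$ is $\beta$-Hölder, that $\mathbb P(|\eta(\xi_1)|\le t)\le Ct$, and that the signal has a density bounded above and below on a ball. Then the sign of a local polynomial estimate of $\eta$ has expected regret $O(N^{-2\beta/(2\beta+n)})$ (Audibert and Tsybakov 2007, Theorem 3.3). Under Assumption 1 this holds for every $\beta$.

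We consider radii $\epsilon\ge N^{-1/n}$. Below this scale the uncertainty sets miss a fixed fraction of the support, where Problem (2) does not determine the rule.

### 4.2. Main result

**Theorem 1.** *Let Assumption 1 hold and fix $p\in[1,\infty]$. There are $c,C,\epsilon_0>0$ such that the following holds with probability at least $1-CN^{-2}$. For every $\epsilon\in[N^{-1/n},\epsilon_0]$, every optimal solution $A$ of Problem (2) satisfies*

$$R(A)\ \ge\ c\max\Big\{N^{-\frac4{n+5}},\ \Big(\frac{\log N}N\Big)^{\frac2n},\ \epsilon^2\Big\}.$$

*Proof.* See Appendix C. □

A single event covers all these radii and all optimal solutions. Both may therefore be selected using the data and even the true distribution. For the radius in Assumption 2 of BSS, which is of order $N^{-1/(n+2)}$ here, the regret is at least $cN^{-2/(n+2)}$.

Here is an outline of the proof. Reflect the signals through a point at depth $w$ inside the unit sphere, and reverse as many costs as the distribution allows. The reflected optimal set overlaps the original in a lens of thickness about $w$ and width about $\sqrt w$. If both robust solutions were much more accurate than $w$, they would overlap there too.

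Now raise the expected cost in the lens by a large multiple of $w$, in one sample only. Deleting the overlap from both solutions then improves the sum of the two objectives, which contradicts optimality. This change of distribution is undetectable when $Nw^2\cdot w^{(n+1)/2}$ is small. That gives an error $w\asymp N^{-2/(n+5)}$ and regret of order $w^2$.

### 4.3. Box uncertainty sets

The reformulations and sample robust experiments of BSS use boxes. For boxes in the plane, the bound is larger.

**Theorem 2.** *Let Assumption 1 hold with $n=2$, and let $p=\infty$. There are $c,C,C_1,\epsilon_0>0$ such that both statements below hold with probability at least $1-CN^{-2}$.*

*(a) For every $\epsilon\in[N^{-1/2},\epsilon_0]$, every optimal solution of Problem (2) has regret at least $cN^{-1/2}(\log N)^{-15/4}$.*

*(b) For $\epsilon=C_1N^{-1/2}(\log N)^{3/4}$, every optimal solution has regret at most $C\epsilon$.*

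*Proof.* See Appendix D. □

Informally, boxes penalize all staircase boundaries with the same endpoints equally, so they do little to straighten a noisy boundary. In the proof, this lets us shorten the lens to a window whose width is $w$ times a power of $\log N$.

**Remark 1.** For $p=\infty$, integrality plays no role. If $x$ may take values in $[0,1]$, its robust objective and its regret are the averages over $s\in(0,1)$ of those of the sets $\{x>s\}$. Almost every level set of an optimal $x$ is therefore optimal, and the same bounds apply. □

### 4.4. Tightness in the plane

Euclidean balls attain the exponent of Theorem 1 on a class of planar distributions that includes our example.

**Assumption 2.** *The signal has a bounded density $\rho_++\rho_-$ supported on a convex body $\Omega\subset\mathbb R^2$, where $\rho_\pm$ is the part with $\xi_2=\pm1$. The set $A^*$ is compact, lies in the interior of $\Omega$, and has a $C^2$ boundary $\Gamma$. The functions $\rho_\pm$ are positive and Lipschitz near $\Gamma$. Finally, $(\rho_+-\rho_-)/t\ge c$ on $\Omega\setminus\Gamma$, where $t$ is the signed distance to $\Gamma$, negative in $A^*$.*

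**Theorem 3.** *Let Assumption 2 hold and let $p=2$. There are $C,\epsilon_0>0$ such that, for each $\epsilon\in[N^{-2/7}(\log N)^{3/7},\epsilon_0]$, with probability at least $1-CN^{-2}$, every optimal solution of Problem (2) has regret at most $C\epsilon^2$.*

*Proof.* See Appendix E. □

Under Assumption 1 with $n=2$, the best regret with Euclidean balls thus lies between $cN^{-4/7}$ and $CN^{-4/7}(\log N)^{6/7}$ with high probability.

## 5. Conclusion

Robustness prevents the overfitting identified by BSS, but on our example it cannot exploit the smoothness that regression exploits. Tuning the radius does not remove this limit. In the plane, the choice of norm changes the exponent, and no $\ell_p$-norm has a better exponent than the Euclidean one.

We have not shown that Theorem 1 is tight for $n\ge3$, nor found the planar exponent for every $p$. Our bounds concern unrestricted decision rules. Restrictions such as linear rules or a fixed partition add regularization of their own and need a separate analysis.

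## Appendix A: A Comparison of Mirrored Samples

Assumption 1 holds in Appendices A–D, and $\operatorname{diam}K\le1/10$. Let $\pi=(1-\eta)/2$ be the conditional probability of a negative cost. Negative signals lie in $B(0,\sqrt3)$ almost surely, and we consider only samples with this property.

For $w>0$, let $A^*_\pm=B(0,1\pm w/2)$. An index $j$ is *good* for a set $A$ if

$$K_j\cap A^*_-\subseteq A\quad\text{and}\quad K_j\cap A\subseteq A^*_+,$$

and *bad* otherwise.

Fix a unit vector $e$ and a width $r$, and let $k$ maximize $e\cdot u$ over $u\in K$. Define

$$a=(1-w)e,\qquad W=B(a,r),\qquad m=Nwr^{n-1},$$

$$\Lambda=\{a-k+y:\ |y|\le r/8,\ |e\cdot y|\le w/4\}.$$

For $x\in\Omega$, let $\sigma(x)=2a-x$ if this point lies in $\Omega$, and let $\sigma(x)=x$ otherwise. Then $\sigma$ is a volume-preserving involution of $\Omega$, and it is the reflection on $B(0,2)$. Two samples are *mirrored* if $X'_j=\sigma(X_j)$ for all $j$.

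Consider a measurable procedure that assigns to each sample a set $A$ and a number $\Phi\ge0$. Primes denote quantities computed from the second sample and its own set. Put

$$D_j=\mathrm{in}_j\,\mathrm{hit}'_j,\qquad D'_j=\mathrm{in}'_j\,\mathrm{hit}_j .$$

For a weight function $\chi:\mathbb R^n\to[0,1]$, the *exchange inequality* is

$$\begin{aligned}&\sum_jD_j\,\chi(X_j+k)\big(\mathbb 1\{Y'_j=1\}-\theta\mathbb 1\{Y_j=-1\}\big)\\&\quad+\sum_jD'_j\,\chi(X_j-k)\big(\mathbb 1\{Y_j=1\}-\theta\mathbb 1\{Y'_j=-1\}\big)\ \le\ \Phi+\Phi'.\end{aligned}\tag{A.1}$$

**Proposition A.1.** *There are $c_0,c_1,w_0\in(0,1)$ and $m_0$, depending only on $n$, with the following property. Let $w\le w_0$, $8w\le r\le2\sqrt w$, $\operatorname{diam}K\le r/8$, and $m\ge m_0$. Suppose that:*

1. *either (i) $w^2m=c_0$, or (ii) $w=c_0\epsilon$;*
2. *either $\chi\equiv1$ and $r=2\sqrt w$, or $\chi=1$ on $\Lambda+k$ and $\chi=0$ outside $B(a,r/2)$;*
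3. *(A.1) holds for every mirrored pair.*

*Then $V:=\#\{j\text{ bad}:X_j\in W\}+\Phi/w$ satisfies $\mathbb EV\ge c_1m$.*

*Proof.* We first choose a large $L\ge2$ and set $c_1=1/L$. We then choose $c_0\le1/L$ small, and finally $w_0$ small and $m_0$ large. In this proof, $c$ and $C$ depend only on $n$. Suppose that $\mathbb EV<c_1m$.

**Step 1: Geometry.** Let $x=a-k+y\in\Lambda$ and $u\in K$. Since $e\cdot(u-k)\le0$ and $|y+u-k|\le r/4$,

$$|x+u|^2\le(1-w)^2+w/2+r^2/16\le1-w .$$

So $x+K\subseteq A^*_-$. Replacing $y$ by $-y$ and taking $u=k$ also gives $(2a-x)-k=a-y\in A^*_-$. Therefore, if $j$ is good in both samples,

$$X_j\in\Lambda\ \Longrightarrow\ D_j=1.\tag{A.2}$$

Now let $j$ be good in both samples, with $X_j\in W$ and $D_j=1$. From $\mathrm{in}_j=1$ we get $e\cdot(X_j+k)\le1+w/2$. From $\mathrm{hit}'_j=1$ we get $e\cdot(2a-X_j-k)\le1+w/2$. Hence $|e\cdot(X_j+k-a)|\le2w$. The case $D'_j=1$ is symmetric, so for such indices

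$$D_j+D'_j>0\ \Longrightarrow\ X_j\in S:=\{x\in W:\ \min_\pm|e\cdot(x\pm k-a)|\le2w\}.\tag{A.3}$$

We have $\Lambda\subseteq S$, and both sets have volume of order $wr^{n-1}$.

**Step 2: Coupling.** Let $\tau=2Lw$ in case (i) and $\tau=0$ in case (ii). Take independent uniform variables $U_j$ on $[0,1]$. Put $X'_j=\sigma(X_j)$ and

$$Y_j=-1\iff U_j<\pi(X_j),\qquad Y'_j=-1\iff U_j>1-\pi(X'_j)+\tau\mathbb 1_\Lambda(X_j).$$

The first sample has the true law. On $W$, the conditional probabilities of both signs lie in $[0.3,0.7]$ in both samples. The relative entropy of the second sample with respect to the true law is therefore at most $Cm\tau^2$. This is zero in case (ii) and at most $CL^2c_0$ in case (i). By Pinsker's inequality, the total variation distance is at most $1/20$ for small $c_0$.

Let $q_j=\mathbb 1\{Y_j=Y'_j=-1\}$. For $t=|x|^2-1$ and $t'=|2a-x|^2-1$,

$$t+t'\ge2|x-a|^2-4w,\qquad \pi(x)+\pi(2a-x)-1=\tfrac12\big(\psi(-t')-\psi(t)\big).$$

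Since $\psi$ is nondecreasing and 1-Lipschitz, $\mathbb E[q_j\mid X_j]\le2w$. Moreover, $q_j=0$ when $|X_j-a|^2\ge2w$.

Define the gain

$$g_j=\begin{cases}\mathbb 1\{X_j\in\Lambda,\ \pi(X_j)<U_j<\pi(X_j)+Lw\}&\text{in case (i)},\\ Lw\,\mathbb 1\{X_j\in\Lambda,\ Y_j=-1\}&\text{in case (ii)}.\end{cases}$$

In case (i), $g_j=1$ forces $Y_j=Y'_j=1$, because $\tau-2w\ge Lw$. In case (ii), $Lw\le\epsilon$. The first bracket in (A.1) equals $(Y_j+Y'_j)/2+\epsilon\mathbb 1\{Y_j=-1\}$, so in both cases it is at least $g_j-q_j$. The second bracket is at least $-q_j$.

Both signs have probability at least $0.3$ on $W$. Hence, for $X_j\in W$, the conditional mean of $g_j+2q_j$ given either one of the two samples is at most $CLw$.

**Step 3: Contradiction.** Indices with $X_j\notin W$ contribute nonnegatively to (A.1), since either $q_j=0$ or both weights vanish. By (A.2) and (A.3),

$$G:=\sum_jg_j\ \le\ 2\sum_{j:X_j\in S}q_j+T+T',\qquad T:=\Phi+\sum_{j\text{ bad},\,X_j\in W}(g_j+2q_j).\tag{A.4}$$

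Here $T'$ is defined in the same way using $\Phi'$ and the bad indices of the second sample.

By Markov's inequality and the total variation bound, the event $\mathcal E=\{V,V'\le20c_1m\}$ has probability at least $0.85$. Conditioning on the first sample gives

$$\mathbb E[T\,\mathbb 1\{V\le20c_1m\}]\le CLw\cdot c_1m=Cwm.$$

Conditioning on the second sample gives the same bound for $T'$. The sum over $S$ also has mean at most $Cwm$. By Markov's inequality on $\mathcal E$, the right side of (A.4) is at most $Cwm$ with probability at least $3/4$.

On the other hand, $G$ is a multiple of a binomial variable. The mean of that variable is at least $cLc_0/w$ in case (i) and at least $cm$ in case (ii), so it is large. By Chebyshev's inequality, $G\ge\frac12\mathbb EG\ge cLwm$ with probability at least $3/4$. For large $L$ this contradicts (A.4). □

## Appendix B: From One Radius to All Radii

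Write $\mathrm{err}(A)=\operatorname{vol}(A\triangle A^*)$. Since $\operatorname{vol}\{x\in\Omega:|\eta(x)|\le s\}\le Cs$,

$$R(A)\ge c\,\mathrm{err}(A)^2\qquad\text{for }A\subseteq\Omega.\tag{B.1}$$

Tidy versions lie in $B(0,1.8)$. By (3), it suffices to bound $\mathrm{err}$ from below for optimal sets.

**Lemma B.1.** *There is $\kappa>0$ such that, with $\epsilon_1=\kappa(\log N/N)^{1/n}$, the following holds with probability at least $1-N^{-2}$. For all $\epsilon\in[N^{-1/n},\epsilon_1]$, every optimal set has regret at least $cN^{-1/(4n)}$.*

*Proof.* Let $Z$ count the negative $j$ with $1.2\le|X_j|\le1.4$ and $\|X_i-X_j\|_p>2\epsilon_1$ for all $i\ne j$. For small $\kappa$,

$$\mathbb EZ\ge cN(1-C\epsilon_1^n)^N\ge cN^{1-1/(4n)}.$$

The counted signals are $2\epsilon_1$-separated, so changing one path changes $Z$ by at most $C$. McDiarmid's inequality gives $Z\ge\mathbb EZ/2$ with the stated probability.

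Each counted $K_j$ meets no other $K_i$, so every optimal set contains it. These sets are disjoint, each has volume at least $c/N$, and $\eta\ge0.1$ on them. □

**Lemma B.2.** *Let $\epsilon_1\le\epsilon\le w/c_0$. With probability at least $1-N^{-2}$, every tidy set $A$ has at most $CN\,\mathrm{err}(A)$ bad indices.*

*Proof.* Let $j$ be bad, and put $h=\min\{w/2,\epsilon\}\ge c\epsilon$. Suppose first that $K_j$ contains a point $x\in A^*_-\setminus A$. By tidiness, $x$ lies in a translate of $K$ that is disjoint from $A$. The part of this translate in $B(x,h)$ lies in $A^*\setminus A$, and by convexity it has volume at least $c\epsilon^n$.

Otherwise $K_j$ contains a point of $A\setminus A^*_+$, and the same argument applies to a translate contained in $A$. In both cases,

$$\operatorname{vol}\big((A\triangle A^*)\cap B(X_j,C\epsilon)\big)\ge c\epsilon^n .$$

Since $N\epsilon^n\ge\kappa^n\log N$, Chernoff's bound on a grid shows that, with the stated probability, every ball of radius $C\epsilon$ contains at most $C'N\epsilon^n$ signals. Summing the display over bad $j$ finishes the proof. □

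For $\lambda>0$, let $A_\lambda$ minimize $H(A)+\lambda N\,\mathrm{err}(A)$. By (3), we may choose it measurably among the finitely many tidy versions. This penalized solution is only a device for the analysis. The next lemma shows that if it is inaccurate on average, then the unpenalized solutions are inaccurate with high probability.

**Lemma B.3.** *Let $\epsilon_1\le\epsilon\le w/c_0$, $0<v\le w\le1$, $0<\lambda\le1$, and $N\lambda^2v^2/w\ge N^{1/8}$. Suppose that $\mathbb E\,\mathrm{err}(A_\lambda)\ge v$. Then, with probability at least $1-N^{-8}$, every $A$ with $H(A)\le\min H+2$ satisfies $\mathrm{err}(A)\ge v/5$.*

*Proof.* We use Theorem 1.4 of Talagrand (1996). Let $Z_1,\dots,Z_N$ be independent, and let $Z=\sup_f\sum_jf(Z_j)$ over a countable class with $|f|\le1$. If $\Sigma\ge\mathbb E\sup_f\sum_jf(Z_j)^2$, then

$$\mathbb P(|Z-\mathbb EZ|\ge s)\le C\exp\big(-c\,s\log(1+s/\Sigma)\big).$$

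Define

$$F(t)=\inf\{H(A)-H(A^*):\ \mathrm{err}(A)<t\}.$$

Any translate of $K$ is covered by finitely many translates whose centers are rational and arbitrarily close to its own. Together with (3), this shows that the infimum may be taken over the countable class of tidy sets with rational centers.

Each path contributes at most $1$ in absolute value to $H(A)-H(A^*)$. It contributes zero unless it is bad or its signal is within $Cw$ of the unit sphere. By Lemma B.2, we may take $\Sigma=CN(t+w)$.

Put $u=v/5$, and let $t$ range over $u,2u,4u,\dots$ up to the first value exceeding $\operatorname{vol}\Omega$. There are $O(\log N)$ such values. The event

$$\mathcal G=\{|F(t)-\mathbb EF(t)|\le\lambda Nt/20\ \text{ for all these }t\}$$

fails with probability at most $C\log N\exp(-cN\lambda^2v^2/w)\le N^{-8}$.

Suppose that some sample in $\mathcal G$ admits a set with $H(A)\le\min H+2$ and $\mathrm{err}(A)<u$. For that sample, $F(u)\le F(t)+2$ for all $t$. Passing through the expectations, *every* sample in $\mathcal G$ then satisfies

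$$F(u)\le F(t)+\lambda Nt/5+2\le F(t)+\lambda Nt/4 .$$

If such a sample had $\mathrm{err}(A_\lambda)\in[t/2,t)$ with $t\ge8u$, optimality of $A_\lambda$ would give

$$F(t)+\lambda Nt/2\le F(u)+\lambda Nu\le F(t)+3\lambda Nt/8,$$

which is impossible. So $\mathrm{err}(A_\lambda)<4u$ throughout $\mathcal G$. This gives $\mathbb E\,\mathrm{err}(A_\lambda)\le4u+CN^{-8}<v$, a contradiction. □

**Lemma B.4.** *With probability at least $1-CN^{-2}$, the following holds for all $\epsilon\in[\epsilon_1,\epsilon_0]$. Let $\epsilon'$ be the largest point of the grid $\epsilon_1+N^{-6}\mathbb Z$ not exceeding $\epsilon$. Then every set optimal at $\epsilon$ satisfies $H\le\min H+2$ at $\epsilon'$.*

*Proof.* Two given distinct pairs of signals both have half their $\ell_p$-distance in a given grid interval with probability at most $CN^{-12}$. A union bound over pairs and intervals shows that, with the stated probability, at most one new conflict appears between $\epsilon'$ and $\epsilon$.

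Dropping one index from an optimal conflict-free family gives $\min H_\epsilon\le\min H_{\epsilon'}+1+N^{-5}$. Since $H_{\epsilon'}\le H_\epsilon$, the claim follows. □

## Appendix C: Proof of Theorem 1 from Section 4.2

Lemma B.1 covers $\epsilon\le\epsilon_1$. Fix $\epsilon\in[\epsilon_1,\epsilon_0]$. Let $w_N\asymp N^{-2/(n+5)}$ solve $Nw^3(2\sqrt w)^{n-1}=c_0$, and set

$$w=\max\{w_N,c_0\epsilon\},\qquad r=2\sqrt w,\qquad\lambda=c_2w,\qquad\chi\equiv1,$$

where $c_2$ is a small constant. For small $\epsilon_0$, the numerical conditions of Proposition A.1 hold. We verify (A.1) for the procedure $A=A_\lambda$.

Given a mirrored pair, replace $A$ by $A\setminus(2a-A')$ and $A'$ by $A'\setminus(2a-A)$. Indices that $\sigma$ does not reflect have $|X_j|>2$, so their uncertainty sets meet neither solution and they contribute nothing.

For the other indices, $K'_j=2a-K_j$. In the first sample, a positive index therefore saves at least $D'_j$, and a negative index loses exactly $\theta D_j$. The second sample is symmetric. So $H+H'$ falls by at least the left side of (A.1).

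A point removed from $A$ adds to the first error if it lies in $A^*$, and subtracts from it otherwise. Its mirror image, removed from $A'$, adds to the second error if the point lies in $2a-A^*$, and subtracts from it otherwise. The two errors together therefore rise by at most $2\operatorname{vol}(A^*\cap(2a-A^*))$. Optimality of both penalized solutions gives (A.1) with

$$\Phi=\lambda N\operatorname{vol}\big(A^*\cap(2a-A^*)\big)\le Cc_2wm .$$

Choose $c_2$ so that $Cc_2\le c_1/2$. By Proposition A.1, each window $W$ contains at least $c_1m/2$ bad indices in expectation. There are at least $cr^{1-n}$ directions that are pairwise $3r$ apart, and their windows are disjoint. The expected number of bad indices is thus at least $cNw$, and Lemma B.2 gives

$$\mathbb E\,\mathrm{err}(A_\lambda)\ge v:=cw .$$

Since $n\ge2$, we have $N\lambda^2v^2/w\ge cNw_N^3\ge cN^{1/7}$. Apply Lemma B.3 at each of the at most $N^6$ grid radii, and then apply Lemma B.4. With probability at least $1-CN^{-2}$, every set that is optimal at any $\epsilon\in[\epsilon_1,\epsilon_0]$ has error at least $c\max\{w_N,\epsilon\}$. The theorem follows from (3), (B.1), and $\epsilon\ge\epsilon_1$. □

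## Appendix D: Proof of Theorem 2 from Section 4.3

### D.1. A matching estimate

We use Theorems 1.1 and 2.5 of García Trillos and Slepčev (2015). Consider $M$ independent points drawn from a density bounded above and below by positive constants on a bounded, connected, planar Lipschitz domain. Except with probability $O(M^{-3})$, their empirical distribution can be coupled with their law so that no mass moves farther than $CM^{-1/2}(\log M)^{3/4}$. On the unit square, the failure probability is at most $C\exp(-c(\log M)^{3/2})$, and the constants depend only on the density bounds.

Let $\ell=(\log N)^{3/4}$ and $\delta=C_1\ell N^{-1/2}$ with $C_1$ large. Let $\mu$ be the uniform law on $\Omega$, and put $\bar\pi=\max\{\pi,1/4\}$ and $F^\delta=F+[-\delta,\delta]^2$.

Generate the costs from uniform variables $U_j$ as in Appendix A. Apply the matching estimate, conditionally on the counts, to the positive signals and to the signals with $U_j<\bar\pi(X_j)$. The latter include all negative signals, and both $1-\pi$ and $\bar\pi$ are at least $1/4$. Hoeffding's inequality controls the counts. With probability at least $1-CN^{-2}$, every set $F$ satisfies

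$$\#\{i\text{ negative}:X_i\in F\}\le(1+\delta)N\int_{F^\delta}\bar\pi\,d\mu,\tag{D.1}$$

$$\#\{j\text{ positive}:X_j\in F^\delta\}\ge(1-\delta)N\int_F(1-\pi)\,d\mu.\tag{D.2}$$

*Proof of part (b).* Let $\epsilon=\delta$. Apply (D.2) to $A$, and apply (D.1) to the set of negative signals with $\mathrm{in}_i=1$. The function $1-\pi-\bar\pi$ equals $\eta$ on $A^*$ and is at least $\eta/2$ elsewhere. Hence

$$H(A)/N\ge\int_A(1-\pi-\bar\pi)\,d\mu-C\delta\ge J^*+R(A)/2-C\delta .$$

Hoeffding's inequality gives $H(A^*)/N\le J^*+C\delta$ with the required probability. So every optimal $A$ has $R(A)\le C\delta$. □

### D.2. A local exchange inequality

For part (a), take a large constant $C_2$ and a small constant $c_2$, and define $w,r,\lambda$ by

$$wr=C_2\delta,\qquad Nw^3r=c_0,\qquad\lambda=c_2w .$$

Then $w\asymp N^{-1/4}\ell^{-1/2}$, and both $r/w$ and $\delta/w^2$ are of order $\ell^2$. Theorem 1 covers $\epsilon\ge w$, and Lemma B.1 covers $\epsilon\le\epsilon_1$. So fix $\epsilon\in[\epsilon_1,w]$ and let $A=A_\lambda$.

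We use directions $e$ with $e_1,e_2\ge0.6$, for which $k=(\epsilon,\epsilon)$. Give each index the *corner* $z_j=X_j-Y_jk$. A negative $i$ and a positive $j$ conflict exactly when

$$z_i-z_j\in[0,4\epsilon]^2.\tag{D.3}$$

This ordering of conflicting corners is the special property of boxes that we need.

Writing $x^+$ for the coordinatewise positive part, define the height

$$\phi(x)=\min\{|x^+|-1,\ x_1-\tfrac12,\ x_2-\tfrac12\}.$$

It is 1-Lipschitz and nondecreasing in each coordinate. It is at most $|x|-1$, with equality on all our windows.

Let $\mathcal I$ be the set of negative indices with $\mathrm{in}_i=1$. Let $\mathcal J$ be the set of positive indices with $\mathrm{hit}_j=1$ and $\phi(z_j)>-6w$. For $j\in\mathcal J$, the whole box $K_j$ lies in $\{\phi>-6w\}$. So for $J\subseteq\mathcal J$, deleting $\bigcup_{j\in J}K_j$ from $A$ raises the error by at most $Cw$. Optimality of $A$ gives

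$$\#J\le\theta\,\#\{i\in\mathcal I:\ i\text{ conflicts with some }j\in J\}+C\lambda Nw .$$

By the max-flow min-cut theorem, there are $M_{ij}\ge0$, supported on conflicting pairs in $\mathcal I\times\mathcal J$, and $d_j\ge0$ such that

$$\sum_jM_{ij}\le\theta,\qquad\sum_iM_{ij}=1-d_j,\qquad\sum_{j\in\mathcal J}d_j\le C\lambda Nw .$$

We fix one such solution for each possible conflict graph.

For a direction $e$, let $\chi_e(a+y)$ be the product of two piecewise linear cutoffs. The first is $1$ for $|e^\perp\cdot y|\le r/8$ and falls to $0$ at $r/4$. The second is $1$ for $|e\cdot y|\le3w$ and falls to $0$ at $4w$. Set

$$\Phi_e=\sum_{i,j}M_{ij}\big(\chi_e(z_j)-\chi_e(z_i)\big)_++\sum_{j\in\mathcal J}d_j\chi_e(z_j).$$

Consider a mirrored pair. If $M_{ij}>0$ and $D'_j=1$, then $K'_i$ meets $K'_j\subseteq A'$, so $D_i=1$. Also, $\phi\ge-5w$ on the support of $\chi_e$. Therefore

$$\sum_{j\text{ positive}}D'_j\chi_e(z_j)\le\sum_{i,j}M_{ij}D_i\chi_e(z_i)+\Phi_e\le\theta\sum_{i\text{ negative}}D_i\chi_e(z_i)+\Phi_e .$$

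Adding the same inequality for the second sample, and using $\chi_e(2a-x)=\chi_e(x)$, gives (A.1).

### D.3. Bounding the flow out of the windows

Define

$$\mathrm{flow}(t)=\sum_{i,j}M_{ij}\mathbb 1\{\phi(z_j)\le t<\phi(z_i)\},\qquad b(t)=\#\{i\in\mathcal I:\ t<\phi(z_i)\le t+6\delta\}.$$

**Lemma D.1.** *If (D.1) and (D.2) hold, then for $|t|\le5w$,*

$$\mathrm{flow}(t)\le b(t)+C\lambda Nw+CNw^2\,\mathbb 1\{t<w\}.$$

*Proof.* If $\epsilon\le\delta$, conflicting corners are within $6\delta$ of each other, so $\mathrm{flow}(t)\le b(t)$.

Let $\epsilon>\delta$, and put $I=\{i\in\mathcal I:\phi(z_i)>t+6\delta\}$ and $J=\{j\in\mathcal J:\phi(z_j)>t\}$. By (D.3), $\phi(z_j)\le\phi(z_i)$ whenever $M_{ij}>0$. Hence

$$\mathrm{flow}(t)=\sum_{i,j}M_{ij}\big(\mathbb 1\{\phi(z_i)>t\}-\mathbb 1\{\phi(z_j)>t\}\big)\le b(t)+\#I-\#J+C\lambda Nw .$$

Let $F=\{z_i:i\in I\}^\delta$. Apply (D.1) to $\{X_i:i\in I\}$, and apply (D.2) to $F+k-(2\delta,2\delta)$. Each positive $j$ counted by (D.2) has $z_i-z_j\in[0,4\delta]^2$ for some $i\in I$. It conflicts with $i$ and has height above $t$, so it belongs to $J$. Thus

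$$\#I-\#J\le\frac N{\operatorname{vol}\Omega}\int_F\big[\bar\pi(z-k)+\pi(z+k)-1+C\delta\big]\,dz .$$

For $|z|\le1.2$,

$$\bar\pi(z-k)+\pi(z+k)-1=-\tfrac12(|z|^2+|k|^2-1)\le-(|z|-1).$$

For $|z|>1.2$, the left side is at most $-0.1$. Since $|z|-1>t$ on $F$ and $\delta=o(w)$, the integral is nonpositive when $t\ge w$, and it is at most $Cw^2$ otherwise. □

### D.4. Proof of part (a)

Choose at least $c/r$ admissible directions with disjoint windows. The corner $z_j$ of a conflicting pair lies in at most one of these windows. Follow the segment from $z_j$ to $z_i$ at unit speed. The height $\phi$ never decreases along it.

On the support of $\chi_e$, we have $\phi\in[-5w,4w]$, and $\phi$ increases at rate at least $1/2$. The first cutoff changes at rate at most $8/r$. The second decreases at rate at most $1/w$, and only where $e\cdot y\in[3w,4w]$, which forces $\phi\in[2w,4w]$. Consequently

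$$\sum_e\Phi_e\le\frac{16}r\int_{-5w}^{4w}\mathrm{flow}(t)\,dt+\frac2w\int_{2w}^{4w}\mathrm{flow}(t)\,dt+C\lambda Nw .$$

Let $\mathcal B$ be the total number of bad indices. The set $\{|\phi|\le5w\}\cap B(0,2)$ has area $O(w)$, so $\mathbb E\int_{-5w}^{4w}b(t)\,dt\le C\delta Nw$. Every $i\in\mathcal I$ with $\phi(z_i)>2w$ is bad, so $\int_{2w}^{4w}b(t)\,dt\le6\delta\mathcal B$. When (D.1) or (D.2) fails, we use $\sum_e\Phi_e\le N$. Since $w^2\le\delta$, Lemma D.1 gives

$$\frac1w\,\mathbb E\sum_e\Phi_e\le C\Big(\frac1{C_2}+c_2\Big)Nw+\frac{C\delta}{w^2}\,\mathbb E\mathcal B,$$

where $C$ does not depend on $C_2$ or $c_2$.

Summing case (i) of Proposition A.1 over the windows gives

$$\mathbb E\mathcal B+\frac1w\,\mathbb E\sum_e\Phi_e\ge cNw,$$

where $c$ is also independent of $C_2$ and $c_2$. For large $C_2$ and small $c_2$, it follows that $\mathbb E\mathcal B\ge cNw/\ell^2$. Lemma B.2 yields $\mathbb E\,\mathrm{err}(A_\lambda)\ge v:=cw/\ell^2$.

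Finally, $N\lambda^2v^2/w\ge N^{1/8}$, so Lemmas B.3 and B.4 apply as in Appendix C. By (3) and (B.1), the regret is at least $cv^2\asymp N^{-1/2}\ell^{-5}=N^{-1/2}(\log N)^{-15/4}$. □

## Appendix E: Proof of Theorem 3 from Section 4.4

After adding a constant to $H/N$, a positive path pays $\mathrm{hit}_j/N$ and a negative path pays $\theta(1-\mathrm{in}_j)/N$. We show that, with the stated probability, every set $A$ satisfies

$$\big(H(A)-H(A^*)\big)/N\ge cR(A)-C\epsilon^2.\tag{E.1}$$

This proves the theorem, because the left side is nonpositive for optimal $A$.

Parametrize $\Gamma$ by arclength as $\gamma(s)$, with outer normal $\nu(s)$, and write $x(s,t)=\gamma(s)+t\nu(s)$. Fix a small $t_0$ such that these are coordinates on a subset of $\Omega$ for $|t|<2t_0$. The *tube* is the region $|t|<t_0$. In these coordinates the two densities $f_\pm$, including the Jacobian, satisfy

$$c\le f_\pm\le C,\qquad|f_\pm(s,t)-f_0(s)|\le C|t|,\qquad(f_+-f_-)/t\ge c,$$

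where $f_0(s)$ is their common value on $\Gamma$.

**Step 1: Paths outside the tube.** Partition the rest of $\Omega$ into the Voronoi cells of a maximal $\epsilon/2$-separated subset. Each cell has diameter at most $\epsilon$, has area at least $c\epsilon^2$, and lies on one side of $\Gamma$. By Bernstein's inequality, with probability at least $1-N^{-2}$, the weighted count of the more likely sign exceeds that of the other by at least $cN\operatorname{vol}Q$ in every cell $Q$.

Suppose that $Q$ lies outside $A^*$. If $A$ misses $Q$, the paths in $Q$ pay at least as much under $A$ as under $A^*$. If $A$ meets $Q$, every positive path in $Q$ is hit, and the total payment rises by at least $c\operatorname{vol}Q$. Cells inside $A^*$ are symmetric. So these paths contribute at least $c$ times the regret incurred outside the tube.

**Step 2: Matching in thin cells.** Cut the tube into coordinate rectangles with sides of order $\sqrt\epsilon$ in $s$ and $\epsilon$ in $t$. The expected number of paths of each sign in a rectangle is of order

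$$N\epsilon^{3/2}\ge\epsilon^{-2}(\log N)^{3/2}.$$

By Chernoff's bound, all counts are within a factor $1\pm C\epsilon$ of their means. Rescale each rectangle to the unit square and apply the matching estimate of Section D.1.

With probability at least $1-CN^{-2}$, we obtain densities $g_\pm$ on the tube with $|g_\pm-f_\pm|\le C\epsilon$. They are coupled to the positive paths with weight $1/N$ and to the negative paths with weight $\theta/N$, respectively. Coupled points $(s,t)$ and $(s',t')$ satisfy

$$|s-s'|\le C\epsilon^{3/2},\qquad|t-t'|\le C\epsilon^2.\tag{E.2}$$

The vector $x(s',t')-x(s,t')$ has length $O(\epsilon^{3/2})$, and its component along $\nu(s)$ is $O(\epsilon^3)$. Therefore

$$|x(s,t+u)-x(s',t')|^2\le(|u|+C\epsilon^2)^2+C\epsilon^3 .$$

For a suitable $\epsilon'=\epsilon-C'\epsilon^2$, the Euclidean ball around the sample signal thus contains the normal segment $\{x(s,t+u):|u|\le\epsilon'\}$.

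**Step 3: Comparison along each normal.** Fix $s$. Let $A_s=\{t:x(s,t)\in A\}$, and let $\Delta_s$ be the part of $(-t_0,t_0)$ where $A_s$ differs from $(-\infty,0]$. Put

$$r_s=\int_{\Delta_s}|t|\,dt,\qquad P_s(A)=\int_{-t_0}^{t_0}\big(g_+\mathbb 1_{A_s}+g_-\mathbb 1_{A_s^c}\big)\,dt .$$

By Step 2, the paths in the tube pay at least $\int(P_s(A)+E_s)\,ds$ under $A$. Here $E_s$ is the integral of $\min\{g_+,g_-\}$ over those $t$ whose segment meets both $A$ and its complement. The first term satisfies

$$P_s(A)-P_s(A^*)\ge\int_{\Delta_s}(c|t|-C\epsilon)\,dt\ge cr_s-C\epsilon^2 .$$

For the second term, we claim that

$$E_s\ge2\epsilon f_0(s)-C\epsilon\sqrt{r_s}-C\epsilon^2 .$$

If $A_s$ has no boundary point in $[-t_0/2,t_0/2]$, then $r_s\ge t_0^2/8$, and the right side is negative for large $C$. Otherwise, let $t_1$ be a boundary point nearest to zero, so that $r_s\ge t_1^2/2$. Every $t$ with $|t-t_1|<\epsilon'$ contributes to $E_s$. For these $t$ we have $\min\{g_+,g_-\}\ge f_0(s)-C(|t_1|+\epsilon)$, which proves the claim.

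Under $A^*$, a positive path pays only if $t'\le\epsilon$, and a negative path pays only if $t'>-\epsilon$. By (E.2), the paths in the tube then pay at most

$$\int\big(P_s(A^*)+2\epsilon f_0(s)+C\epsilon^2\big)\,ds .$$

The terms $2\epsilon f_0(s)$ cancel in the difference of payments, which is therefore at least

$$\int\big(cr_s-C\epsilon\sqrt{r_s}-C\epsilon^2\big)\,ds\ \ge\ c\int r_s\,ds-C\epsilon^2 .$$

The regret incurred in the tube is at most $C\int r_s\,ds$. Adding Step 1 gives (E.1). □
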